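# Basins of Attraction in Random Ordinal Potential Games with Any Number of Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best response dynamic, with players moving in a fixed cyclic order, in games with $n$ players and $K$ actions each whose potential ranks the action profiles uniformly at random. For $n=2$, Collevecchio, Mimun, Quattropani and Scarsini found the asymptotic expected size of the basin of attraction of the equilibrium with a given relative rank.

For relative ranks in $[0,1)$, we find the asymptotic expected sizes and prove a joint limit theorem, both when $n$ is fixed and $K\to\infty$ and when $n\to\infty$ with arbitrary $K\ge2$. Finitely many basins are asymptotically independent and are described by a branching process. For two players we also obtain the limit law in closed form and the asymptotic distribution of the largest basin.

## 1. Introduction

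In a finite ordinal potential game the best response dynamic (BRD) always ends at a pure Nash equilibrium. A large game of this kind typically has many equilibria of different quality, so convergence alone says little about the outcome. The outcome is decided by the partition of the action profiles into basins of attraction.

Collevecchio et al. (2024) studied this partition for a uniformly random potential. Their main result (theorem 4.4) concerns two players with $K$ actions each. For $\varepsilon<1/2$, the basin of the $\lfloor\varepsilon K\rfloor$-th best equilibrium has expected size $(1+o(1))K\exp\{\sqrt{1-2\varepsilon}\}$. This leaves open the distribution of a basin, the dependence between basins, and the case of more than two players. The present paper addresses all three.

### 1.1. Our contribution

We keep their assumptions of equal action sets and a potential without ties, and let $n\ge2$ players move cyclically. Either $n$ is fixed and $K\to\infty$, or $n\to\infty$ and $K\ge2$ is arbitrary. We prove the following.

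- The expected basin of the equilibrium of relative rank $p\in[0,1)$ is asymptotic to $(K-1)\exp\{\sum_{k=1}^{n-1}(1-p)^{k/n}/k\}$.
- After rescaling, the basins of finitely many such equilibria converge to independent nonconstant limits. For fixed $n$, the generating function of the limit is given by differential equations, which we solve for $n=2$. For $n\to\infty$ the limit does not depend on $K$. We identify it as the limit of the fixed-$n$ laws, but have no closed form for it.
- The limit law of the rank selected from a uniform start holds in a single typical game, and not only on average over games. As $n\to\infty$, its mean tends to one minus the Golomb–Dickman constant.
- For $n=2$, the largest basin has about $K\log K/\log\zeta$ profiles, where $\zeta\approx2.355$, with discrete Gumbel fluctuations.

The main difficulty arises when $n\to\infty$. A trajectory then takes order $n$ steps, and basins are not local objects. We show that the first few players' moves can be averaged out, and that what remains is local. A symmetry argument then passes from averages over many equilibria to equilibria with prescribed ranks.

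### 1.2. Related literature

The number of pure equilibria of random games was studied by Powers (1990) and Rinott and Scarsini (2000), among others. Amiet et al. (2021), Heinrich et al. (2023) and Johnston et al. (2026) asked whether adaptive dynamics find an equilibrium. Karelas et al. (2026) described best-response cycles in random bimatrix games.

The closest work is Collevecchio et al. (2024). Our branching process follows their idea of adding the entries of the potential in increasing order.

Durand and Gaujal (2016) analyzed the running time of BRD in random potential games through a Markov chain and a differential equation, and found the asymptotic value $\mathrm e^\gamma n$. The record model of Section 5 and its integral equation are essentially theirs. Mimun et al. (2024) obtained the exact law of the running time for two players by counting inspected profiles, a device we reuse in Lemma 5.2. Ashkenazi-Golan et al. (2025) considered simultaneous moves in random potential games.

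Basins of other dynamics on random fitness landscapes appear in Franke and Krug (2012) and in the preprint *The adaptive map revisited* (2026). Our Poisson tree is a variant of the Poisson weighted infinite tree, used as in the objective method of Aldous and Steele (2004).

## 2. The game

Write $[K]=\{1,\dots,K\}$. There are $n\ge2$ players with $K\ge2$ actions each. The *line* of direction $i$ through a profile $x\in[K]^n$ is
$$\ell_i(x)=\{y: y_k=x_k\text{ for all }k\ne i\}.$$
Distinct profiles on a common line are *adjacent*. The set $N(x)=\bigcup_i\ell_i(x)$ has cardinality
$$D=n(K-1)+1.$$

A *strictly ordinal potential game* is specified by an injective function $\Psi:[K]^n\to\mathbb R$. On a line of direction $i$, player $i$ prefers lower values of $\Psi$. So $x$ is a pure Nash equilibrium exactly when it minimizes $\Psi$ on $N(x)$.

Let $\mathsf{NE}$ be the set of equilibria and $W=|\mathsf{NE}|$. List them as $\eta_1,\dots,\eta_W$ in increasing order of potential, and call $j$ the *rank* of $\eta_j$.

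## 3. Random strictly ordinal potential games

We let $\Psi$ order the profiles uniformly at random. Only the order matters, so we take the values to be i.i.d. exponential with mean $D$. Then
$$\mathsf P(x\in\mathsf{NE},\ \Psi(x)\in dt)=D^{-1}\mathrm e^{-t}dt,\qquad w:=\mathsf E[W]=K^n/D.\tag{3.1}$$

A sequence of pairs $(n,K)$ is *growing* in either of two cases:

- $n=\nu$ is fixed and $K\to\infty$;
- $n\to\infty$ and $K\ge2$ is arbitrary, in which case we put $\nu=\infty$.

Every sequence with $K^n\to\infty$ has a growing subsequence. Unless stated otherwise, limits are taken along a growing sequence. In particular $D\to\infty$ and $w\to\infty$. We write w.h.p. for "with probability tending to one".

## 4. Best response dynamic

Given a start $X_0$, the player $i\equiv m\pmod n$ acts at step $m\ge1$:
$$L_m=\ell_i(X_{m-1}),\qquad X_m=\arg\min_{L_m}\Psi .$$
The potential never increases, so the trajectory ends at an equilibrium. The *basin of attraction* $\mathsf{BoA}(x)$ is the set of starts whose trajectory ends at $x$. We put
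$$B(x)=|\mathsf{BoA}(x)|/D,$$
with the convention $B(\eta_j)=0$ if $j>W$.

For $p\in[0,1)$ let $t=-\log(1-p)$ and $u=\mathrm e^{-t/n}=(1-p)^{1/n}$. Define
$$\varphi_n(p)=\frac1n\exp\Big\{\sum_{k=1}^{n-1}\frac{u^k}k\Big\},\qquad \Phi_n(p)=n(1-u)\varphi_n(p)=\exp\Big\{-\sum_{k\ge n}\frac{u^k}k\Big\}.\tag{4.1}$$
As $n\to\infty$ these functions converge pointwise to
$$\varphi_\infty(p)=\frac{\Phi_\infty(p)}t,\qquad\Phi_\infty(p)=\exp\Big\{-\int_t^\infty\frac{\mathrm e^{-s}}s\,ds\Big\},\tag{4.2}$$
where $\varphi_\infty(0)=\mathrm e^\gamma$ and $\gamma$ is Euler's constant. For every $\nu$, $\Phi_\nu$ is a distribution function on $[0,1]$ with continuous density $\varphi_\nu$.

The limit laws come from a branching process with types in $\mathbb Z/n\mathbb Z$. It starts at time $t$ with one particle of each type. Particles never die, and each carries an independent Poisson clock of rate $1/n$. When the clock of a type-$i$ particle rings at time $s$, it produces $J$ particles, of types $i-1,\dots,i-J$. Here $J\in\{0,\dots,n-1\}$ is drawn independently, with
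$$\mathsf P(J\ge k)=\mathrm e^{-ks/n},\qquad 0\le k\le n-1.$$
Let $Z_n(p)$ be the final number of particles of type 1, and let $\xi_n(p)=Z_n(p)/n$.

**Proposition 4.1.** *Let $p\in[0,1)$.*

*(a) For $z\in(0,1)$ we have $\mathsf E[z^{Z_n(p)}]=\prod_{i=1}^nF_i(u)$, where, with indices modulo $n$,*
$$F_i'=F_i\sum_{k=1}^{n-1}u^{k-1}(F_{i-k}-1)\prod_{l=1}^{k-1}F_{i-l},\qquad F_1(0)=z,\quad F_i(0)=1\ \ (i\neq1).\tag{4.3}$$
*In particular, with $q=1-\exp\{-\sqrt{1-p}\}$,*
$$\mathsf E[z^{Z_2(p)}]=z\,\mathrm e^{q(z-1)}\left(\frac{(1-q)(1-z)}{\mathrm e^{q(z-1)}-z}\right)^2.\tag{4.4}$$

*(b) As $n\to\infty$, $\xi_n(p)$ converges in distribution to a random variable $\xi_\infty(p)$ with unbounded support.*

We can now state the main result.

**Theorem 4.2.** *Fix $k$. Along a growing sequence, let $j_1,\dots,j_k$ be distinct positive integers with $j_a/w\to p_a\in[0,1)$. Then*
$$\big(B(\eta_{j_1}),\dots,B(\eta_{j_k})\big)\xrightarrow{\ d\ }\big(\xi_\nu(p_1),\dots,\xi_\nu(p_k)\big),$$
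*where the coordinates of the limit are independent, even if some $p_a$ coincide. Moreover,*
$$\mathsf E[B(\eta_{j_a})]\to\mathsf E[\xi_\nu(p_a)]=\varphi_\nu(p_a).\tag{4.5}$$

For $n=2$ we have $D\sim2K$ and $w\sim K/2$. So (4.5) with $p=2\varepsilon$ is theorem 4.4 of Collevecchio et al. (2024).

The sum in the next statement is the probability, given the game, that BRD from a uniform start selects a rank at most $pW$.

**Corollary 4.3.** *Along a growing sequence,*
$$\sup_{p\in[0,1]}\Big|\sum_{j\le pW}\frac{|\mathsf{BoA}(\eta_j)|}{K^n}-\Phi_\nu(p)\Big|\xrightarrow{\ \mathsf P\ }0.$$
*Hence the mean of the selected rank given the game, divided by $W$, converges in probability to $1-\int_0^1\Phi_\nu(p)\,dp$.*

For $\nu=2$ this limit is $2\mathrm e-5\approx0.437$. For $\nu=\infty$ the integral is the Golomb–Dickman constant $0.6243\ldots$, in the form given by Shepp and Lloyd (1966), so the limit is about $0.376$.

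Our last result concerns two players. Let $\zeta\approx2.355$ be the root in $(1,\infty)$ of $\log\zeta=(1-1/\mathrm e)(\zeta-1)$, and let $c=1/((\mathrm e-1)\zeta-\mathrm e)$.

**Theorem 4.4.** *For $n=2$,*
$$\lim_{K\to\infty}\ \sup_{k\in\mathbb N}\Big|\mathsf P\Big(\max_j|\mathsf{BoA}(\eta_j)|\le kK\Big)-\exp\{-cK\zeta^{-k}\}\Big|=0.$$

So with two players the best equilibrium w.h.p. does not have the largest basin. By (4.4), its basin is a single line with limiting probability $\mathrm e^{-1-1/\mathrm e}\approx0.25$.

## 5. The record construction

Here we follow one trajectory. Its start is fixed, and by symmetry the choice is irrelevant. Let $U_m=L_1\cup\dots\cup L_m$, so that $X_m$ minimizes $\Psi$ on $U_m$. Let $T$ be the first $m\ge n$ with $X_{m-n+1}=\dots=X_m$. Then $X_T$ is the equilibrium reached.

**Lemma 5.1.** *If $1\le m\le T$ and $R=\lceil m/n\rceil$, then*
$$0\le1+m(K-1)-|U_m|\le(R-1)^2.$$

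*Proof.* Each line after the first meets its predecessor, which gives the first inequality.

The lines $L_1,\dots,L_T$ are distinct. Indeed, if $L_a=L_b$ with $a<b$, then $b\ge a+n$ and $X_a=\dots=X_b$, so $T<b$.

Split the $m$ steps into $R$ rounds of $n$ steps, the last possibly incomplete. A round leading from $z$ to $v$ inspects the lines $\Lambda_i=(v_{<i},*,z_{>i})$. All lines preceding $\Lambda_i$ in that round have $i$-th coordinate $z_i$. Hence a round of $i$ steps covers exactly $1+i(K-1)$ profiles.

Take another round, from $z'$ to $v'$, with lines $\Lambda'_i$. Since $\Lambda_1\ne\Lambda_1'$, there is a largest $b$ with $z_b\neq z'_b$. Let $y\in\Lambda_i\cap\Lambda'_{i'}$. Distinct parallel lines are disjoint, so $i\ne i'$.

Suppose $i<i'$. Then $v_{<i}=y_{<i}=v'_{<i}$, so $\Lambda_i\ne\Lambda'_i$ forces $b>i$. Also $z_{>i'}=y_{>i'}=z'_{>i'}$, so $b\le i'$. Therefore $y=(v'_{<b},z_{\ge b})$. In the same way, $i>i'$ gives $y=(v_{<b},z'_{\ge b})$.

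Two rounds thus share at most two profiles, and $|U_m|\ge R+m(K-1)-R(R-1)$. ∎

**Lemma 5.2.** *For $R\ge1$, we have $\mathsf P(X_{Rn}\notin\mathsf{NE})\le2^{-R}$ and $\mathsf P(T>Rn)\le2^{1-R}$. Moreover, $\mathsf E|\mathsf{BoA}(\eta_1)|=\mathsf E|U_T|$.*

*Proof.* The dynamic only compares inspected values. So conditioning on $U_m=U$, or on $U_T=U$, together with the order of $\Psi$ on $U$, amounts to conditioning on that order alone.

Given this information at $m=Rn$, the profile $X_m$ is an equilibrium with probability $|U|/|U\cup N(X_m)|$. This is at least $1/2$, because $|U|\ge|U_n|=D$. The same information determines whether $X_{m-n}\in\mathsf{NE}$, so the first bound follows by induction. The second follows from the first.

Finally, $X_T=\eta_1$ exactly when $\eta_1\in U_T$, which has conditional probability $|U_T|/K^n$. Sum over the $K^n$ starts. ∎

Let $\chi_1,\chi_2,\dots$ be i.i.d. exponential with mean $n$, and let $Y_m=\min_{l\le m}\chi_l$. Call $m$ a *record* if $\chi_m=Y_m$. This has probability $1/m$. Let $T^*$ be the first $m\ge n$ with $Y_{m-n+1}=Y_m$.

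**Proposition 5.3.**

*(a) For fixed $M$ and $R$ there is a coupling under which, w.h.p., $\Psi(X_m)\wedge M=Y_m\wedge M$ for all $1\le m\le T\wedge Rn$.*

*(b) For $t\ge0$, $\mathsf P(\Psi(X_T)\le t)\to\Phi_\nu(1-\mathrm e^{-t})$.*

*(c) $\limsup\mathsf E[B(\eta_1)]\le\varphi_\nu(0)$.*

*Proof.* Let $f_m=|U_m\setminus U_{m-1}|$, with $U_0=\emptyset$. Given the past, the least new value at step $m$ is exponential with rate $f_m/D$. After truncation at $M$, it can be coupled with $\chi_m\wedge M$ with failure probability at most $M|f_m/D-1/n|$. We have $f_1=K$, $f_m\le K-1$ for $m\ge2$, and $|(K-1)/D-1/n|=1/(nD)$. So Lemma 5.1 gives
$$\sum_{m\le T\wedge Rn}\Big|\frac{f_m}D-\frac1n\Big|\le\frac{1+(R-1)^2+R}D,$$
which proves (a).

If the coupling succeeds, $Y_n<M$ and $T\le Rn$, then $(T,\Psi(X_T))=(T^*,Y_{T^*})$. Since $\mathsf P(Y_n\ge M)=\mathrm e^{-M}$, Lemma 5.2 shows that the total variation distance between these two pairs tends to zero.

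The variables $V_m=\mathrm e^{-\chi_m/n}$ are uniform on $(0,1)$. For $u<1$ put
$$A(u)=\sum_{m\ge1}\mathsf P(T^*\ge m,\ V_1,\dots,V_{m-1}\le u)\le\frac1{1-u}.$$
The values $V_m$ at records $m\le T^*$ have intensity $A(v)\,dv$. Decompose each term with $m\ge2$ according to the last record before $m$, which is followed by at most $n-2$ non-records before step $m$. This gives
$$A(u)=1+\int_0^uA(v)(1+v+\dots+v^{n-2})\,dv,\qquad\text{so}\qquad A(u)=\exp\Big\{\sum_{k=1}^{n-1}\frac{u^k}k\Big\}.$$
A record of value $v$ is the last one before $T^*$ with probability $v^{n-1}$. Hence, for $u=\mathrm e^{-t/n}$,
$$\mathsf P(Y_{T^*}\le t)=\int_u^1A(v)v^{n-1}dv=(1-u)A(u)=\Phi_n(1-\mathrm e^{-t}),$$
which proves (b).

Letting $u\uparrow1$ gives $\mathsf E[T^*]=n\varphi_n(0)$. The variables $T/n$ are uniformly integrable by Lemma 5.2, so $\limsup\mathsf E[T]/n\le\varphi_\nu(0)$. By Lemmas 5.1 and 5.2, $\mathsf E[B(\eta_1)]\le1/D+\mathsf E[T]/n$. This proves (c). ∎

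## 6. Asymptotic analysis of the basins

### 6.1. A Poisson tree approximation

The tree $\mathcal T_n(t)$ has a root with value $t$. Each vertex has children in every direction $i\in[n]$ other than the one in which it was born, and the root has children in all directions. The values of the children in each direction form an independent Poisson process of intensity $1/n$ on $(0,\infty)$.

A vertex together with its children in direction $i$ is a *line* of direction $i$. Every vertex lies on one line of each direction, so equilibria and BRD are defined on the tree. The root is an equilibrium with probability $\mathrm e^{-t}$. Call a line *attracted* if the dynamic that begins by inspecting it ends at the root.

**Lemma 6.1.** *Given that the root of $\mathcal T_n(t)$ is an equilibrium, the number of attracted lines of direction 1 is distributed as $Z_n(1-\mathrm e^{-t})$.*

*Proof.* Regard the $n$ lines through the root as the initial particles, with directions as types. On a particle of direction $i$, the values above the minimum form a Poisson process of intensity $1/n$. This is its clock.

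Let $y$ be a nonminimal vertex of this particle, with value $s$. It minimizes its lines of directions $i-1,\dots,i-(n-1)$ independently, each with probability $\mathrm e^{-s/n}$. Let $J$ be the length of the initial run of successes, and take these $J$ lines as new particles. This is the branching process of Section 4, and all particles are attracted.

Conversely, consider an attracted line whose minimizer $y$ is not the root. Within $n-1$ further steps the dynamic inspects a line through $y$ with a lower minimizer. By induction on the time to absorption, the first such line is a particle. The original line is one of its offspring. ∎

Fix $M>0$ and $r\in\mathbb N$, and call a profile *low* if its value is at most $M$. The *$(M,r)$-neighborhood* of a low profile $x$ consists of the profiles joined to $x$ by a path of low profiles of length at most $r$. It carries their values, adjacencies and directions, and is considered up to isomorphism. The same definition applies to the root of the tree.

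**Lemma 6.2.** *Let $f$ be a function of the $(M,r)$-neighborhood. It may depend on $(n,K)$, but is uniformly bounded. Then*
$$\frac1w\sum_{x:\Psi(x)\le M}f(x)-\int_0^M\mathsf E[f(\mathcal T_n(t))]\,dt\to0\quad\text{in }L^2.$$

*Proof.* Take a uniform pair of distinct profiles $x,x'$ and condition on their values $t,t'\le M$. We claim that their neighborhoods can be coupled to agree w.h.p. with those of the roots of independent trees $\mathcal T_n(t)$ and $\mathcal T_n(t')$, uniformly in $t,t'$. The lemma then follows by computing the first two moments, because $\Psi(x)$ has density $(1+o(1))/D$ on $[0,M]$ and the diagonal terms contribute $O(1/w)$.

To prove the claim, map the two tree neighborhoods into $[K]^n$. The roots go to independent uniform profiles. A child born in direction $i$ goes to the image of its parent, with coordinate $i$ replaced by a uniformly chosen different action. The expected number of vertices is bounded in terms of $M$ and $r$.

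Two vertices of different trees have equal or adjacent images with probability $D/K^n\to0$. Within a tree, the following holds w.h.p.:

- if $\nu<\infty$, the chosen actions differ from each other and from all coordinates of the root;
- if $\nu=\infty$, all parent–child edges have different directions.

In either case, two images differ exactly in the directions used by the tree path between them. So w.h.p. the map is *faithful*: it is injective, and images are adjacent only for vertices on a common line.

Now explore the actual neighborhoods breadth first. To process a vertex $v$, expose the lines through $v$ other than the one on which it was found. Suppose the vertices found so far are a faithful image. Then the new lines contain no previously found low profile except $v$. Apart from $v$, they contain at most two exposed profiles for each previously processed vertex $v'$. This is because $N(v)\cap N(v')$ is either the line on which $v$ was found or has at most two elements.

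Each remaining position is independently low, with value density $\mathrm e^{-s/D}/D$ on $[0,M]$. In the mapped tree, each position receives a Poisson process of intensity $1/(D-1)$. Coupling the two costs $O(D^{-2})$ per unexposed position and $O(D^{-1})$ per exposed one. There are fewer than $D$ positions per step and the number of steps is tight. The claim follows. ∎

### 6.2. The empirical law of the basins

**Lemma 6.3.** *For each $\kappa\in(0,1/2)$ there are constants $M\ge1/\kappa$ and $r$, and a function $B^\kappa(x)\ge0$ of the $(M,r+1)$-neighborhood of $x$, with the following properties. It vanishes unless $x$ is a low equilibrium, it is at most the number of vertices of the neighborhood, and:*

*(a) $\displaystyle\lim_{\kappa\to0}\limsup\frac1w\,\mathsf E\sum_{x\in\mathsf{NE}}|B(x)-B^\kappa(x)|=0$.*

*(b) For $t\le M$, given that the root of $\mathcal T_n(t)$ is an equilibrium, the law of $B^\kappa$ at the root has a limit depending only on $\kappa,t,\nu$. If $\nu<\infty$, this limit tends to the law of $\xi_\nu(1-\mathrm e^{-t})$ as $\kappa\to0$.*

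*Proof for $\nu<\infty$.* Take $M=r=\lceil1/\kappa\rceil$. For $x\in\mathsf{NE}$, let $DB^\kappa(x)$ be the number of starts with $\Psi(X_1)\le M$ and $X_r=x$. Then $B^\kappa(x)$ is $K/D$ times the number of corresponding lines $L_1$, which the neighborhood determines. The normalized expectation in (a) equals
$$\mathsf P(\Psi(X_1)>M\text{ or }X_r\notin\mathsf{NE})\le\mathrm e^{-M/n}+2^{-\lfloor r/n\rfloor}.$$
Part (b) follows from $K/D\to1/n$, monotone convergence and Lemma 6.1.

*Proof for $\nu=\infty$.* Put
$$h=\lfloor\kappa n\rfloor,\qquad M_0=\kappa^{-1/2},\qquad M=\kappa^{-2},\qquad r=\lceil1/\kappa\rceil.$$
Given a profile $y$, run the dynamic from $X_h=y$, so that player $h+1$ acts next. Call $y$ *regular* if:

1. $M_0<\Psi(y)\le M$;
2. $\Psi(X_n)\le M_0$;
3. the profile changes at most $r$ times after step $h$, and never through a move of players $1,\dots,h$.

Let $\mathcal R(x)$ be the set of regular profiles that lead to $x$, and define
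$$B^\kappa(x)=\kappa\sum_{y\in\mathcal R(x)}\mathrm e^{-\kappa\Psi(y)}.$$
The trajectories involved stay low and within distance $r$ of $x$. So $B^\kappa(x)$ is determined by the $(M,r+1)$-neighborhood and is bounded by its size.

*Step 1: irregular profiles are negligible.* Let $C_h(y)$ be the number of starts with $X_h=y$. Then
$$\frac1w\,\mathsf E\sum_{x\in\mathsf{NE}}\Big|B(x)-\frac1D\sum_{y\in\mathcal R(x)}C_h(y)\Big|=\mathsf P(X_h\text{ is not regular}).\tag{6.1}$$
Apply Proposition 5.3(a) with $R=\lceil\kappa^{-1/2}\rceil$. If the coupling succeeds, $X_h$ is regular unless one of the following events occurs. Each is listed with a bound on its limiting probability.

| Event | Bound |
|---|---|
| $Y_h\le M_0$ or $Y_h\ge M$ | $\sqrt\kappa+\mathrm e^{-1/\kappa}$ |
| $Y_n>M_0$ | $\mathrm e^{-M_0}$ |
| $T>Rn$ | $2^{1-R}$ |
| a record in $(n,Rn]$ at a step of players $1,\dots,h$ | $R\kappa$ |
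| more than $r$ records in $(h,Rn]$ | $\kappa\log(R/\kappa)$ |

All these bounds vanish as $\kappa\to0$.

*Step 2: moments of $C_h$.* The variable $C_h(y)$ has mean one and depends only on the values in the block $Q(y)=\{z:z_{>h}=y_{>h}\}$. We have $C_0\equiv1$ and
$$C_i(y)=\mathbf 1\{y\text{ minimizes }\ell_i(y)\}\sum_{z\in\ell_i(y)}C_{i-1}(z).$$
The $K$ summands depend on disjoint blocks, so they are independent. Squaring and summing over $y$ in a line gives $K\,\mathsf E[C_i^2]=K\,\mathsf E[C_{i-1}^2]+K(K-1)$. Hence
$$\mathsf E[C_h^2]=D_h:=1+h(K-1).$$

By Lemma 5.1, $\Psi(X_h)$ is exponential with rate $D_h/D$. By symmetry, $\mathsf E[C_h(y)g(\Psi(y))]=\mathsf E[g(\Psi(X_h))]$ for bounded $g$. Therefore
$$\rho(s):=\mathsf E[C_h(y)\mid\Psi(y)=s]=D_h\,\mathrm e^{-s(D_h-1)/D}.$$

*Step 3: averaging out the first $h$ moves.* Fix $x$ and let $S=\{y:y_{\le h}=x_{\le h}\}$. The blocks $Q(y)$, $y\in S$, partition $[K]^n$, and $\mathcal R(x)\subset S$. Reveal the values on $S$, and then those on each block $Q(y)$ with $y\in S$ and $\Psi(y)\le M_0$.

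This information determines $\mathcal R(x)$. To see this, run the dynamic from $y\in S$ and stop if a regularity condition fails. Players after $h$ inspect lines inside $S$. Players $1,\dots,h$ act only after step $n$, when the current value is at most $M_0$, so they inspect lines inside a revealed block.

By condition 1, in the block of each $y\in\mathcal R(x)$ only $\Psi(y)$ has been revealed. So the variables $C_h(y)$, $y\in\mathcal R(x)$, are conditionally independent with means $\rho(\Psi(y))$. Setting $\Delta(x)=\sum_{y\in\mathcal R(x)}(C_h(y)-\rho(\Psi(y)))$, we get
$$\mathsf E\sum_x\Delta(x)^2\le\mathsf E\sum_x\sum_{y\in\mathcal R(x)}C_h(y)^2\le K^nD_h,$$
because the sets $\mathcal R(x)$ are disjoint. The Cauchy–Schwarz inequality and $\mathsf E[W]=w$ give
$$\frac1w\,\mathsf E\sum_{x\in\mathsf{NE}}\frac{|\Delta(x)|}D\le\frac{\sqrt{wK^nD_h}}{wD}=\sqrt{D_h/D}\to\sqrt\kappa.\tag{6.2}$$
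Finally, $\rho(s)/D\to\kappa\mathrm e^{-\kappa s}$ uniformly on $[0,M]$, and $\mathsf E\sum_x|\mathcal R(x)|\le Mw$. Together with (6.1) and (6.2), this proves (a).

*Step 4: the limit on the tree.* Consider a tree in which each vertex has a Poisson$(M)$ number of children. Give them independent uniform values in $[0,M]$ and independent uniform labels $\theta\in(0,1)$. Assign the direction $\lceil n\theta\rceil$ to each child, and delete any child born in the same direction as its parent, with its descendants. The result is the low component of the root of $\mathcal T_n(t)$.

Almost surely, for large $n$, the directions in the first $r+1$ generations are distinct. They then compare with each other and with $h$ as the labels compare with each other and with $\kappa$. The variable $B^\kappa$ depends only on these comparisons and on the values, so it is eventually constant in $n$. The same holds for the event that the root is an equilibrium. This proves (b). ∎

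Define a random measure on pairs $(t,b)\in[0,\infty)^2$ by
$$\Pi=\frac1w\sum_{x\in\mathsf{NE}}\delta_{(\Psi(x),B(x))}.$$
By (3.1), $\mathsf E\Pi$ is a probability measure whose first marginal is exponential with mean one. Its second marginal has mean one, since the basins partition $[K]^n$.

**Proposition 6.4.** *There is a probability measure $\pi_\nu$, depending only on $\nu$, such that $\Pi(g)\to\pi_\nu(g)$ in $L^1$ for every bounded Lipschitz $g$. The coordinate $b$ is uniformly integrable under the measures $\mathsf E\Pi$. If $\nu<\infty$, the conditional law of $b$ given $t$ under $\pi_\nu$ is that of $\xi_\nu(1-\mathrm e^{-t})$.*

*Proof.* By Lemmas 6.2 and 6.3(b),
$$\frac1w\sum_{x\in\mathsf{NE},\,\Psi(x)\le M}g(\Psi(x),B^\kappa(x))$$
converges in $L^2$ to a constant $\pi^\kappa_\nu(g)$. The equilibria that are not low have expected $\Pi$-mass $\mathrm e^{-M}$. So Lemma 6.3(a) gives
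$$\lim_{\kappa\to0}\limsup\mathsf E|\Pi(g)-\pi_\nu^\kappa(g)|=0.$$
Hence $\pi_\nu^\kappa(g)$ converges as $\kappa\to0$, and $\Pi(g)$ converges in $L^1$ to the same constant. The measures $\mathsf E\Pi$ are tight, so these constants are the integrals of $g$ against a probability measure. Lemma 6.3(b) identifies it when $\nu<\infty$.

For $a>0$ we have $(B-a)_+\le|B-B^\kappa|+(B^\kappa)^2/a$. The size of a neighborhood is dominated by that of a Galton–Watson tree with Binomial$(D,M/D)$ offspring, cut at depth $r+1$. So $w^{-1}\mathsf E\sum_xB^\kappa(x)^2$ is bounded for fixed $\kappa$. Letting $a\to\infty$ and then $\kappa\to0$ gives uniform integrability. ∎

The first marginal of $\pi_\nu$ is exponential, so in probability
$$\frac Ww\to1,\qquad\frac{|\{j:\Psi(\eta_j)\le t\}|}w\to1-\mathrm e^{-t}.\tag{6.3}$$

### 6.3. Equilibria with a given potential

Let $\mu_t$ be the law of $B(x)$ given $x\in\mathsf{NE}$ and $\Psi(x)=t$, and let $\bar\mu(t)$ be its mean. Under this conditioning, the values adjacent to $x$ are shifted up by $t$ and the others keep their law.

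**Lemma 6.5.** *The laws $\mu_t$ are stochastically decreasing in $t$. The variable $B(\eta_1)$ has law $\mu_0$ and stochastically dominates every $B(\eta_j)$.*

*Proof.* A trajectory ending at $x$ inspects no profile with value below $\Psi(x)$. So the basin of $x$ can only grow if those profiles receive new values while the order of all the others is kept.

For $s<t$, start from a potential conditioned at level $t$. Keep the values below $s$. Replace each value in $[s,t)$ by $s$ plus a fresh exponential of mean $D$. Lower all remaining values by $t-s$. By lack of memory, the result is a potential conditioned at level $s$, and the basin has not shrunk.

Under the conditioning at level 0, the order is uniform given that $x$ comes first. So $B(\eta_1)$ has law $\mu_0$. Finally, given the initial segment of the order up to $\eta_j$, the rest of the order is uniform. Reinsert the profiles that precede $\eta_j$ at uniformly random positions after it. This produces a uniform order starting with $\eta_j$, and again the basin has not shrunk. ∎

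For an interval $I\subset[0,\infty)$ of positive length, let $\pi_I$ be the law of $b$ under $\pi_\nu$ given that the first coordinate lies in $I$. Let $d_W$ be the 1-Wasserstein distance.

**Proposition 6.6.** *For each $t\ge0$, $\mu_t$ converges in $d_W$ to a law $\lambda_t$, depending only on $\nu$ and $t$, with mean $\varphi_\nu(1-\mathrm e^{-t})$. Moreover, $\pi_I\to\lambda_t$ as $I\ni t$ shrinks to $t$. If $\nu<\infty$, then $\lambda_t$ is the law of $\xi_\nu(1-\mathrm e^{-t})$.*

*Proof.* Write $\psi(t)=\varphi_\nu(1-\mathrm e^{-t})$. By (3.1) and Proposition 5.3(b),
$$\int_I\bar\mu(t)\mathrm e^{-t}dt=\mathsf P(\Psi(X_T)\in I)\to\int_I\psi(t)\mathrm e^{-t}dt.$$
Since $\bar\mu$ is nonincreasing and $\psi$ is continuous, $\bar\mu(t)\to\psi(t)$ for $t>0$, and $\liminf\bar\mu(0)\ge\psi(0)$. Proposition 5.3(c) then gives convergence at $t=0$ too.

Let $t\in I=[s,s']$, and let $\mu_I$ be the mixture of the laws $\mu_v$, $v\in I$, with weights proportional to $\mathrm e^{-v}$. For stochastically ordered laws, $d_W$ is the difference of the means. So $d_W(\mu_t,\mu_I)\le\bar\mu(s)-\bar\mu(s')$. By Proposition 6.4, $\mu_I\to\pi_I$ in $d_W$. Hence
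$$\limsup d_W(\mu_t,\pi_I)\le\psi(s)-\psi(s').$$
The right side vanishes as $I$ shrinks. Completeness of $d_W$ gives both convergence statements.

For $\nu<\infty$, the law of $\xi_\nu(1-\mathrm e^{-t})$ is continuous in $t$, because with probability $\mathrm e^{-\delta}$ no clock rings in the first $\delta$ units of time. Proposition 6.4 therefore identifies $\lambda_t$. ∎

## 7. Proofs of the main results

*Proof of Proposition 4.1.* (a) Consider a particle of type $i$ together with the descendants it produces after time $-n\log u$. Let $F_i(u)$ be the generating function of the number of type-1 particles among them. In the variable $v=\mathrm e^{-s/n}$ the clock has intensity $dv/v$, so
$$\log F_i(u)=\mathbf 1\{i=1\}\log z+\int_0^u\big(\mathsf E[F_{i-1}(v)\cdots F_{i-J}(v)]-1\big)\frac{dv}v,$$
where $\mathsf P(J\ge k)=v^k$ for $k\le n-1$. Telescoping the product gives (4.3).

For $n=2$ the system is $F_1'=F_1(F_2-1)$ and $F_2'=F_2(F_1-1)$. With $q=1-\mathrm e^{-u}$, differentiation shows that its solution is
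$$F_1=\frac{(1-q)(1-z)z}{\mathrm e^{q(z-1)}-z},\qquad F_2=\frac{(1-q)(1-z)\mathrm e^{q(z-1)}}{\mathrm e^{q(z-1)}-z}.$$

(b) By Proposition 6.6, for each $n$ we can choose $K(n)$ so that $\mu_t$ is within $d_W$-distance $1/n$ of the law of $\xi_n(p)$. The sequence $(n,K(n))$ is growing with $\nu=\infty$. So $\xi_n(p)$ converges to the corresponding law $\lambda_t$. Thus $\lambda_t$ is the law of $\xi_\nu(p)$ for every $\nu$.

To see that the support is unbounded, read the types as integers $1,\dots,n$ and suppress births of types $\le0$. This can only decrease $Z_n(p)$. The new generating functions $G_i$ satisfy (4.3) with $G_i\equiv1$ for $i\le0$. Hence $G_1=z$ and $(\log G_{i+1})'=G_i-1+uG_i'$, that is,
$$G_{i+1}=\exp\{u(G_i-1)\}.$$
Take $z=\mathrm e^{-\theta/n}$ and $b_i=-n\log G_i$. Then $b_1=\theta$ and
$$b_{i+1}=b_i-\frac{tb_i+b_i^2/2}n+O(n^{-2}).$$
This is an Euler scheme for $b'=-tb-b^2/2$ with $b(0)=\theta$. Therefore
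$$\prod_{i=1}^nG_i\to\exp\Big\{-\int_0^1b\Big\}=\Big(1+\frac{\theta p}{2t}\Big)^{-2},$$
with $p/t=1$ when $t=0$. So $\xi_\infty(p)$ stochastically dominates a gamma variable of shape 2. ∎

*Proof of Theorem 4.2.* Let $t_a=-\log(1-p_a)$ and $I_a=[t_a-\delta,t_a+\delta]\cap[0,\infty)$, with $\delta$ so small that these intervals are equal or disjoint. Let $\mathcal I_a$ be the set of profiles with value in $I_a$ whose adjacent profiles all have values above $t_a+\delta$. These profiles are equilibria.

By (6.3), w.h.p. $\eta_{j_a}$ exists and has its value in $I_a$. Condition on all values up to $\Psi(\eta_{j_a})$ and on their locations. The $D-1$ values adjacent to $\eta_{j_a}$ then exceed it by independent exponentials of mean $D$. So the event $\mathcal E=\{\eta_{j_a}\in\mathcal I_a\text{ for all }a\}$ satisfies
$$\mathsf P(\mathcal E^c)\le2k\delta+o(1).$$

Permute the values uniformly at random within each of the distinct sets $\mathcal I_a$. This leaves the sets $\mathcal I_a$ unchanged, so it preserves the law of $\Psi$. It also leaves the minimizer of every line unchanged, and with it all equilibria and all basins. On $\mathcal E$, the equilibria of ranks $j_a$ after the permutation are uniform samples without replacement from the sets $\mathcal I_a$.

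By Lemma 6.2,
$$\frac{|\mathcal I_a|}w\xrightarrow{\ \mathsf P\ }\int_{I_a}\mathrm e^{-t_a-\delta}dt\ge\mathrm e^{-2\delta}\int_{I_a}\mathrm e^{-t}dt.$$
Thus $|\mathcal I_a|\to\infty$ in probability, and sampling with replacement instead changes probabilities by $o(1)$. Also, $\mathcal I_a$ omits at most a fraction $2\delta+o_{\mathsf P}(1)$ of the equilibria with values in $I_a$.

Let $g_1,\dots,g_k$ be Lipschitz functions with values in $[0,1]$. By Proposition 6.4, the average of $g_a(B)$ over $\mathcal I_a$ is within $2\delta+o_{\mathsf P}(1)$ of $\pi_{I_a}(g_a)$. Consequently,
$$\limsup\Big|\mathsf E\prod_{a=1}^kg_a(B(\eta_{j_a}))-\prod_{a=1}^k\pi_{I_a}(g_a)\Big|\le4k\delta.$$
Letting $\delta\to0$ and using Proposition 6.6 proves the joint convergence.

By Lemma 6.5, $B(\eta_{j_a})$ is dominated by $\mu_0$, which converges in $d_W$. So these variables are uniformly integrable, and (4.5) follows from Proposition 6.6. ∎

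*Proof of Corollary 4.3.* For $s\ge0$,
$$K^{-n}\sum_{x\in\mathsf{NE},\,\Psi(x)\le s}|\mathsf{BoA}(x)|=\Pi(b\,\mathbf 1\{t\le s\}).$$
By Proposition 6.4, including its uniform integrability statement, this converges in $L^1$ to a constant. Its expectation is $\mathsf P(\Psi(X_T)\le s)$, so the constant is $\Phi_\nu(1-\mathrm e^{-s})$.

By (6.3), monotonicity and the continuity of $\Phi_\nu$, the sum in the corollary converges in probability to $\Phi_\nu(p)$ for each $p$. Convergence of distribution functions to a continuous limit is uniform. Integrating over $p$ gives the last assertion. ∎

*Proof of Theorem 4.4.* Rescale the values to have mean $K$, and halve time in the branching process. Each particle then produces particles of the other type at rate $\mathrm e^{-s}$, and the starting time $t$ corresponds to $u=\mathrm e^{-t}$.

View the $2K$ lines as the vertices of a complete bipartite graph whose edges are the profiles. Let $t_v$ be the minimum on the line $v$. The lines attracted to an equilibrium, joined by their minimizers, form a tree whose values increase away from the equilibrium edge. Call this tree a *cluster*. The basin has $K$ profiles for each direction-1 vertex of the cluster.

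*Step 1: truncation.* Let $\sigma(t)$ count the vertices of the cluster of $\eta_j$ with $t_v\le t$, and let $H(t)$ count all lines with $t_v>t$. From time $\Psi(\eta_j)$ on, $\sigma$ starts at 2 and increases by one at rate at most $\sigma H/K$. So, with $m=\lceil\log K\rceil$,
$$\sigma(\sigma+1)\cdots(\sigma+m-1)\exp\Big\{-\frac mK\int_0^tH\Big\}$$
is a supermartingale with initial value at most $(m+1)!$.

The minima in each direction are i.i.d. with mean one. So w.h.p. $K^{-1}\int_0^\infty H=K^{-1}\sum_vt_v\le3$. The probability that this holds and $\sigma(\infty)>100m$ is at most
$$(m+1)!\,\mathrm e^{3m}(100m)^{-m}=o(1/K).$$
Hence w.h.p. every cluster is *small*, meaning that it has at most $100m$ vertices and values at most $\log^2K$.

The same bound holds for the branching process, whose integrated birth rate per particle is at most one. Births after time $\log^2K$ also have probability $o(1/K)$. So when the starting time has weight $\mathrm e^{-2t}dt$, trees that are not small have total weight $o(1/K)$.

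*Step 2: Poisson approximation.* Fix $l$ disjoint small trees, each with a root edge and values increasing away from it, with $d$ vertices in total. For a tree vertex $v$, let $t_v$ be its least incident tree value. Condition on these values and on the submatrix formed by the outside vertices. Let $m_{v'}$ be the minimum of an outside line $v'$ in this submatrix.

The trees are clusters exactly when both of the following hold:

- every other edge between tree vertices $v,\tilde v$ exceeds $t_v\vee t_{\tilde v}$;
- every edge from a tree vertex $v$ to an outside vertex $v'$ exceeds $t_v\vee m_{v'}$.

The conditional probability of this is
$$(1+o(1))\prod_v\exp\Big\{-\frac1K\sum_{v'}(t_v\vee m_{v'})\Big\},$$
where $v'$ ranges over the outside vertices on the side opposite to $v$.

On either side the $m_{v'}$ are i.i.d. exponentials with mean $1+O(K^{-1}\log K)$. By Bernstein's inequality, all the inner averages are within $K^{-1/3}$ of $t_v+\mathrm e^{-t_v}$, except with probability $\exp\{-\Omega(K^{1/3})\}$. This is negligible against the main term, which is at least $\exp\{-O(\log^3K)\}$. So, given the tree values, the probability is uniformly
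$$(1+o(1))\prod_v\exp\{-t_v-\mathrm e^{-t_v}\}.\tag{7.1}$$

The tree values have density $(1+o(1))K^{l-d}$, and there are $(1+o(1))K^d$ embeddings. For one tree, the product in (7.1) is also the density of the genealogy of the branching process started with weight $\mathrm e^{-2t}dt$. Indeed, each birth contributes $\mathrm e^{-t_v}$, and the absence of further children of $v$ contributes $\exp\{-\mathrm e^{-t_v}\}$.

Therefore the number of small clusters with more than $k$ vertices of direction 1 has $l$-th factorial moment
$$(1+o(1))(Kc_k+o(1))^l,\qquad\text{where}\quad c_k=\int_0^1\mathsf P(Z_2(1-u^2)>k)\,u\,du.$$
If $Kc_k$ has a finite positive limit, this number is asymptotically Poisson with that mean.

*Step 3: asymptotics of $c_k$.* For $q=1-\mathrm e^{-u}$, let $\zeta_u>1$ solve $\mathrm e^{q(z-1)}=z$, so that $\zeta_1=\zeta$. By Rouché's theorem on the circles $|z|=\varrho\in(1,\zeta_u)$, the only zero of $\mathrm e^{q(z-1)}-z$ in $|z|<\zeta_u$ is $z=1$, which cancels in (4.4). The only zero on $|z|=\zeta_u$ is $\zeta_u$, and it is simple. Near it, (4.4) is asymptotic to $a_u^2(1-z/\zeta_u)^{-2}$, where
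$$a_u=\frac{(1-q)(\zeta_u-1)}{q\zeta_u-1}=-\frac d{du}\log\zeta_u>0.$$
So $\mathsf P(Z_2(1-u^2)=k)=(a_u^2k+O(1))\zeta_u^{-k}$, uniformly in $u\in[1/2,1]$. The range $u<1/2$ is negligible, since there (4.4) is uniformly bounded at a fixed point of $(\zeta,\zeta_{1/2})$. Laplace's method at $u=1$ gives
$$\int_0^1\mathsf P(Z_2(1-u^2)=k)\,u\,du\sim a_1\zeta^{-k},\qquad\text{hence}\qquad c_k\sim\frac{a_1}{\zeta-1}\,\zeta^{-k}=c\,\zeta^{-k}.$$

This proves the theorem for sequences $k=k(K)$ along which $K\zeta^{-k}$ is bounded away from $0$ and $\infty$. Monotonicity in $k$ covers the rest. ∎

## 8. List of symbols

| Symbol | Meaning |
|---|---|
| $B(x)$ | size of $\mathsf{BoA}(x)$ divided by $D$ |
| $B^\kappa(x)$ | local approximation of $B(x)$, Lemma 6.3 |
| $D$ | $n(K-1)+1$ |
| $K$, $n$ | numbers of actions and of players |
| $L_m$, $U_m$ | line inspected at step $m$, and union of the first $m$ lines |
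| $T$, $T^*$ | stopping times of BRD and of the record model |
| $\mathcal T_n(t)$ | Poisson tree with root value $t$ |
| $W$, $w$ | number of equilibria and its mean $K^n/D$ |
| $X_m$ | profile after $m$ steps |
| $Z_n(p)$, $\xi_\nu(p)$ | type-1 population and limit of $B$ |
| $\eta_j$ | equilibrium of rank $j$ |
| $\mu_t$, $\lambda_t$ | law of $B$ at an equilibrium of value $t$, and its limit |
| $\nu$ | limit of the number of players |
| $\Pi$, $\pi_\nu$ | empirical measure of values and basins, and its limit |
| $\varphi_\nu$, $\Phi_\nu$ | defined in (4.1) and (4.2) |
| $\Psi$ | potential |
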